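# Marginals Overstate the 2-Sinkhorn Divergence between Gaussian Processes by at Most √2

Claude

*Autonomous unpublished manuscript*

## Abstract

The *2-Sinkhorn divergence* between two *Gaussian processes* (GPs) is usually accessed through finite-dimensional marginals. For the Wasserstein distance and for the entropic transport cost, marginals give a lower bound. We ask what they guarantee for the Sinkhorn divergence, and give an exact answer: the least divergence compatible with two marginals is the infimal convolution of the Sinkhorn divergence with the squared 2-Wasserstein distance. For any two distinct nondegenerate centered marginals, this is strictly less than their own divergence, so discarding coordinates can push GPs apart. We show that it does so by a factor of at most $\sqrt2$, in every dimension and for every regularization, and that $\sqrt2$ is optimal. The same constant governs noisy linear observations, joint convexity in the kernels, and the recovery of the divergence from one-dimensional marginals.

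## 1. Introduction

A *Gaussian process* (GP) is an infinite-dimensional object, while a computation only sees finitely many of its values, local averages or basis coefficients. When two GPs are compared, one would like a discrepancy between these *marginals* to certify a discrepancy between the processes. This is the *data-processing inequality*.

*Optimal transport* (OT) has this property, because projecting a coupling lowers its cost. So does *entropy-regularized* OT (Cuturi, 2013), because projecting also lowers mutual information. The regularized cost does not vanish between equal measures, however, and is therefore commonly replaced by the *Sinkhorn divergence* (Genevay et al., 2018; Feydy et al., 2019). This is a difference of transport costs, and the projection argument no longer applies.

The Wasserstein distance between GPs was studied by Gelbrich (1990), Mallasto & Feragen (2017) and Masarotto et al. (2019). Closed forms for the Sinkhorn divergence are due to Janati et al. (2020), Mallasto et al. (2020) and Minh (2020). Mallasto (2021) proposed estimating it from marginals at $n$ random points, with additive error $\mathcal O(\epsilon^{-1}n^{-1/2})$ at regularization $\epsilon$. Minh (2021), who reports a flaw in the original argument, proved this rate using cross-covariance operators. Such bounds say little when the divergence or $\epsilon$ is small. On the structural side, Nadjahi et al. (2020) studied averages of the divergence over one-dimensional projections. Lavenant et al. (2024) computed its Hessian and showed that it is not jointly convex, and the associated geometry of covariance matrices is the subject of *The Bures–Sinkhorn geometry* (2026). We know of no published multiplicative comparison between the divergence of two GPs and that of their marginals.

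Our question is the following. If two GPs have marginal covariances $A$ and $B$, how small can their Sinkhorn divergence $S_\epsilon$ be? The natural guess is $S_\epsilon(A,B)$. It is correct in both limits, since $S_\epsilon\to W_2^2$ as $\epsilon\to0$, and $\epsilon S_\epsilon$ tends to the squared Hilbert–Schmidt distance as $\epsilon\to\infty$. It turns out to be wrong for every $\epsilon$ in between.

Our results are:

- The least divergence compatible with the marginals is
$$\min_{0\le A'\le A,\ 0\le B'\le B}\ S_\epsilon(A',B')+W_2^2(A-A',B-B')$$
(Theorem 1). It is strictly below $S_\epsilon(A,B)$ whenever $A\neq B$ are positive definite (Proposition 1).
- The largest sum of divergences between one-dimensional marginals along an orthonormal system lies between $S_\epsilon$ and $\sqrt2\,S_\epsilon$ (Theorem 3). This is an entropic counterpart of the formula of Fuchs & Caves (1995) for the Bures distance.
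- Data processing holds with the optimal constant $\sqrt2$. More generally, we find the optimal constant for linear maps of any given norm and any two regularizations (Theorem 4). This gives a sharp comparison between the estimates of Mallasto (2021) on nested sets of points (Corollary 1).

## 2. Background

This section collects the definitions and known formulas that we use.

### 2.1. Gaussian Processes and Their Marginals

**Covariance operators.** A GP with continuous kernel $K$ on a compact index set $(\mathcal X,\rho)$ defines a Gaussian measure on $L^2(\mathcal X,\rho)$. Its covariance is the integral operator of the kernel, also denoted by $K$. More generally, a *covariance operator* is a positive self-adjoint trace-class operator on a real separable Hilbert space $\mathcal H$. Inequalities between operators refer to the positive semidefinite order.

**Marginals and extensions.** Let $e_1,\dots,e_n\in\mathcal H$ be orthonormal. The *marginal* of $K$ along this system is the matrix $(\langle e_k,Ke_l\rangle)_{k,l}$. We call $(K_0,K_1)$ an *extension* of $(A,B)$ if $A$ and $B$ are the marginals of $K_0$ and $K_1$ along a common system.

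Normalized averages over disjoint cells are marginals in this sense, and so are Fourier coefficients. If $\rho$ is uniform on distinct points $x_1,\dots,x_n$, then $K$ is represented by
$$\Sigma_K^{(n)}=\tfrac1n\big(K(x_k,x_l)\big)_{k,l\le n},$$
and the principal submatrices of $\Sigma_K^{(n)}$ are marginals.

### 2.2. Optimal Transport

**Wasserstein distance.** Between centered Gaussians with covariance matrices $A$ and $B$,
$$W_2^2(A,B)=\operatorname{Tr}[A+B]-2\|A^{1/2}B^{1/2}\|_{\rm Tr}=\min\|P_0-P_1\|_{\rm HS}^2, \tag{1}$$
where the minimum is over square matrices with $P_0P_0^T=A$ and $P_1P_1^T=B$ (Bhatia et al., 2019). Applying the same contraction to both Gaussians does not increase $W_2$. Adding independent couplings shows that $W_2^2$ is subadditive in the pair $(A,B)$. For $Z>0$, Hölder's inequality gives the easy half of the formula of Alberti (1983),
$$2\|A^{1/2}B^{1/2}\|_{\rm Tr}\le\operatorname{Tr}[ZA+Z^{-1}B]. \tag{2}$$

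**Sinkhorn divergence.** Let $\mathrm{OT}_\epsilon(\nu_0,\nu_1)$ be the minimum of $\mathbb E_\pi\|x-y\|^2+\epsilon D_{\rm KL}(\pi\|\nu_0\otimes\nu_1)$ over couplings $\pi$. The 2-Sinkhorn divergence is
$$S_\epsilon(\nu_0,\nu_1)=\mathrm{OT}_\epsilon(\nu_0,\nu_1)-\tfrac12\mathrm{OT}_\epsilon(\nu_0,\nu_0)-\tfrac12\mathrm{OT}_\epsilon(\nu_1,\nu_1).$$
The means of two GPs contribute $\|m_0-m_1\|^2$, which marginalization cannot increase. We therefore consider centered GPs and write $S_\epsilon(K_0,K_1)$. Rescaling gives
$$S_\epsilon(rK_0,rK_1)=rS_{\epsilon/r}(K_0,K_1), \tag{3}$$
so in proofs we take $\epsilon=4$ and write $S=S_4$.

**Closed form.** Put
$$G(x)=\sqrt{1+x}-1-\log\frac{1+\sqrt{1+x}}2,\qquad g(x)=G(x^2),$$
and let $\gamma(C)=\sum_kg(\sigma_k(C))$, where $\sigma_k$ are the singular values. For all covariance operators, including singular ones (Minh, 2020),
$$S(A,B)=\gamma(A)+\gamma(B)-2\gamma(A^{1/2}B^{1/2}). \tag{4}$$
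The function $g$ is even, convex and 1-Lipschitz. For $x\ge0$ it satisfies $x-1-\log(1+x)\le g(x)\le x$.

**Passing to infinite dimensions.** By Mirsky's singular value inequality (Bhatia, 1997), $\gamma$ is 1-Lipschitz in the trace norm. Moreover, $\|A^{1/2}-B^{1/2}\|_{\rm HS}^2\le\|A-B\|_{\rm Tr}$ (Powers & Størmer, 1970). Hence $S$ is continuous in the trace norm. In particular, if $K_i^{(d)}$ are the marginals along the first $d$ vectors of an orthonormal basis, then
$$S(K_0^{(d)},K_1^{(d)})\to S(K_0,K_1). \tag{5}$$

## 3. Sinkhorn Divergence under Marginalization

After computing the gradient of $S$ in Sec. 3.1, we find the least divergence with given marginals in Sec. 3.2. In Sec. 3.3 we bound the divergence from both sides by one-dimensional marginals, which reduces the optimal constant to a scalar problem. The data-processing inequalities follow in Sec. 3.4.

### 3.1. Gradient Identities

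We use three functions on $\mathbb R$, applied to symmetric matrices by functional calculus:
$$M(x)=\sqrt{1+x^2},\qquad N(x)=M(x)-x,\qquad U(x)=g'(x)=\frac{x}{1+M(x)}.$$
They satisfy
$$xU=M-1,\qquad xU^2+2U=x,\qquad U=\frac2{1+N}-1,\qquad g=xU+\log(1-U^2). \tag{6}$$
The function $U$ is an increasing bijection onto $(-1,1)$, with inverse $u\mapsto2u/(1-u^2)$.

For matrices $A,B\ge0$, define
$$C=A^{1/2}B^{1/2},\qquad V=B^{1/2}\big(I+(I+C^TC)^{1/2}\big)^{-1}B^{1/2},\qquad X=V-U(A).$$
Let $\tilde V,\tilde X$ be the same matrices with $A$ and $B$ exchanged. We also need the symmetric dilation of $C$,
$$\hat C=\begin{pmatrix}0&C\\C^T&0\end{pmatrix},\qquad U(\hat C)=\begin{pmatrix}0&\Gamma\\\Gamma^T&0\end{pmatrix},\qquad \Gamma=C\big(I+(I+C^TC)^{1/2}\big)^{-1}.$$
The gradient and the quadratic equation in the next lemma are known in equivalent forms (Janati et al., 2020).

**Lemma 1.** *The function $S$ is smooth up to the boundary of the positive semidefinite cone, with $\nabla_AS=-X$ and $\nabla_BS=-\tilde X$. Moreover,*
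$$VAV+2V=B,\qquad AV=\tilde VB=A^{1/2}\Gamma B^{1/2},\qquad A^{1/2}VA^{1/2}=(I+CC^T)^{1/2}-I. \tag{7}$$
*For arbitrary symmetric $H$ and $Y$, the matrix $W=U(H)+Y$ satisfies*
$$WHW+2W=H+YHY+YM(H)+M(H)Y. \tag{8}$$

*Proof.* We have $\gamma(C)=\operatorname{Tr}G(AB)$, and $G$ is holomorphic near $[0,\infty)$. This gives smoothness. The gradients follow from $\gamma(C)=\operatorname{Tr}G(B^{1/2}AB^{1/2})$ and $2G'(x)=(1+\sqrt{1+x})^{-1}$.

The function $v=2G'$ satisfies $xv^2+2v=1$ and $xv=\sqrt{1+x}-1$. Together with $Cv(C^TC)=v(CC^T)C$, this gives (7). For (8), expand and use the first two identities in (6). ∎

For scalars $a,b\ge0$, these formulas become
$$X(a,b)=\frac{b-a}{\sqrt{1+a^2}+\sqrt{1+ab}},\qquad S(a,b)=\int_a^b\!\!\int_a^b\frac{ds\,dt}{4\sqrt{1+st}}, \tag{9}$$
where the integrand is $\partial_s\partial_tG(st)$.

### 3.2. The Least Divergence with Given Marginals

For covariance matrices $A,B$, define
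$$\underline S_\epsilon(A,B)=\min_{0\le A'\le A,\ 0\le B'\le B}\ S_\epsilon(A',B')+W_2^2(A-A',B-B'), \tag{10}$$
and write $\underline S=\underline S_4$. Each Gaussian is split into two independent parts, of which one is compared with regularization and the other without. The scaling (3) also holds for $\underline S_\epsilon$.

The key observation is that two first-order conditions are linked by matrix inversion. If nothing is gained by moving more variance into the unregularized part, then nothing is gained by shrinking any direction of space.

**Lemma 2.** *Suppose that $(A,B)$ is a minimizing pair in the definition of $\underline S(K_0,K_1)$, for some matrices $K_0,K_1$. Then*
$$U(\hat C)\le U(A\oplus B)\qquad\text{and}\qquad AX+B\tilde X\le0.$$

*Proof.* Take any vectors $p,q$, and put $v=A^{1/2}p$ and $w=B^{1/2}q$. For small $h>0$, the pair $(A-hvv^T,B-hww^T)$ is admissible. By subadditivity, it increases the Wasserstein term by at most $h\|v-w\|^2$. Minimality and Lemma 1 give
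$$\langle v,Xv\rangle+\langle w,\tilde Xw\rangle+\|v-w\|^2\ge0.$$
By (6) and (7), the matrix of this quadratic form in $(p,q)$ is
$$\begin{pmatrix}(I+CC^T)^{1/2}-N(A)&-C\\-C^T&(I+C^TC)^{1/2}-N(B)\end{pmatrix}=N(\hat C)-N(A\oplus B).$$
Thus $N(\hat C)\ge N(A\oplus B)>0$. Since $U=2(1+N)^{-1}-1$ and inversion reverses order, the first claim follows.

For the second, let $J$ be the block column with entries $A^{1/2}$ and $B^{1/2}$. By (7),
$$AX+B\tilde X=J^T\big(U(\hat C)-U(A\oplus B)\big)J\le0.\qquad∎$$

**Theorem 1 (Least Divergence).** *Let $A,B$ be $n\times n$ covariance matrices. Then*
$$\inf\big\{S_\epsilon(K_0,K_1):(K_0,K_1)\text{ extends }(A,B)\big\}=\underline S_\epsilon(A,B).$$
*The infimum is unchanged if only extensions to $\mathbb R^{2n}$ are allowed.*

*Proof.* We first bound every extension from below. By (5), we may assume that $K_0,K_1$ are matrices with upper left blocks $A,B$. Let $Q$ be the projection onto the remaining coordinates. Put $L_t=e^{-tQ}$ and $L_\infty=I-Q$, and define
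$$\psi(t)=\min_{0\le K_i'\le K_i}\ S(L_tK_0'L_t,L_tK_1'L_t)+W_2^2\big(L_t(K_0-K_0')L_t,\ L_t(K_1-K_1')L_t\big).$$
This is a minimum of a jointly continuous function over a fixed compact set, so $\psi$ is continuous on $[0,\infty]$. Also, $\psi(0)\le S(K_0,K_1)$ and $\psi(\infty)\ge\underline S(A,B)$. It suffices to show that $\psi$ is nonincreasing.

For finite $t$, the matrix $L_t$ is invertible, so $\psi(t)=\underline S(L_tK_0L_t,L_tK_1L_t)$. Let $(A_t,B_t)$ be a minimizing pair for this quantity, with gradient matrices $X_t,\tilde X_t$. At time $t+h$, use the pair $(L_hA_tL_h,L_hB_tL_h)$. The Wasserstein term does not increase, because $L_h$ is a contraction. Hence
$$\psi(t+h)-\psi(t)\le2h\operatorname{Tr}\big[Q(A_tX_t+B_t\tilde X_t)\big]+o(h).$$
The trace is nonpositive by Lemma 2. A continuous function whose upper right Dini derivative is everywhere nonpositive is nonincreasing, which proves the lower bound.

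We now construct extensions that approach it. Let $(A',B')$ attain (10), and put $R_0=A'^{1/2}$ and $R_1=B'^{1/2}$. Let $P_0,P_1$ attain (1) for $(A-A',B-B')$. For $T>0$, set
$$K_i=\Phi_i\Phi_i^T,\qquad\Phi_i=\begin{pmatrix}R_i&P_i\\0&TI\end{pmatrix}.$$
This pair extends $(A,B)$. The singular values of $K_i^{1/2}K_j^{1/2}$ are those of
$$\Phi_i^T\Phi_j=T^2\begin{pmatrix}0&0\\0&I\end{pmatrix}+\begin{pmatrix}R_iR_j&R_iP_j\\P_i^TR_j&P_i^TP_j\end{pmatrix}.$$
Apply first-order eigenvalue perturbation to the symmetric dilation as $T\to\infty$. It shows that $n$ singular values converge to those of $R_iR_j$. The other $n$ are $T^2+\lambda_k+o(1)$, where $\lambda_k$ are the eigenvalues of the symmetric part of $P_i^TP_j$. Since $g'(x)\to1$ as $x\to\infty$,
$$\gamma(\Phi_i^T\Phi_j)=\gamma(R_iR_j)+ng(T^2)+\operatorname{Tr}[P_i^TP_j]+o(1).$$
The terms $ng(T^2)$ cancel in (4), and therefore
$$S(K_0,K_1)\to S(A',B')+\|P_0-P_1\|_{\rm HS}^2=\underline S(A,B).\qquad∎$$

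Lemma 2 also shows that the natural guess fails for all distinct nondegenerate marginals.

**Proposition 1.** *If $A\ne B$ are positive definite, then $\underline S_\epsilon(A,B)<S_\epsilon(A,B)$.*

*Proof.* Suppose that equality holds. Then $(A,B)$ is itself a minimizing pair in (10), and Lemma 2 gives
$$\begin{pmatrix}U(A)&-\Gamma\\-\Gamma^T&U(B)\end{pmatrix}\ge0,\qquad\text{so}\qquad(\det\Gamma)^2\le\det U(A)\det U(B).$$
Let $\alpha_k,\beta_k,\sigma_k$ be the singular values of $A,B,C$ in decreasing order, and put $\phi(x)=\log U(e^x)$. The determinant inequality reads
$$2\sum_k\phi(\log\sigma_k)\le\sum_k\big(\phi(\log\alpha_k)+\phi(\log\beta_k)\big).$$
The function $\phi$ is strictly concave, as $\phi'(x)=(1+e^{2x})^{-1/2}$. By Horn's inequalities (Bhatia, 1997), $(\log\sigma_k)_k$ is majorized by $(\frac12\log\alpha_k\beta_k)_k$. Thus
$$2\sum_k\phi(\log\sigma_k)\ge2\sum_k\phi\big(\tfrac12\log\alpha_k\beta_k\big)\ge\sum_k\big(\phi(\log\alpha_k)+\phi(\log\beta_k)\big).$$
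Both steps must be equalities, which forces $\sigma_k=\alpha_k=\beta_k$. Then $\|A-B\|_{\rm HS}^2=\sum_k(\alpha_k^2+\beta_k^2-2\sigma_k^2)=0$, a contradiction. ∎

### 3.3. One-Dimensional Marginals

To measure the gap between $\underline S$ and $S$, we bound the former from below and the latter from above by sums of scalar terms.

**Lower bound.** We need a classical trace inequality.

**Theorem 2 (Golden, 1965; Thompson, 1965).** *Symmetric matrices $H,H'$ satisfy $\operatorname{Tr}e^{H+H'}\le\operatorname{Tr}[e^He^{H'}]$.*

**Lemma 3.** *Let $A,B\ge0$ have orthonormal eigenbases $(v_k),(w_l)$ with eigenvalues $(\alpha_k),(\beta_l)$, and put $o_{kl}=\langle v_k,w_l\rangle$. Then*
$$\operatorname{Tr}(I+CC^T)^{1/2}\ge\sum_{k,l}o_{kl}^2\sqrt{1+\alpha_k\beta_l}.$$

*Proof.* By continuity, assume $A>0$. Theorem 2 and the formula $\log x=\int_0^\infty(e^{-h}-e^{-hx})\,dh/h$ give
$$\log\det(A^{-1}+B)\ge\sum_{k,l}o_{kl}^2\log(\alpha_k^{-1}+\beta_l).$$
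Adding $\log\det A$ yields $\log\det(I+AB)\ge\sum_{k,l}o_{kl}^2\log(1+\alpha_k\beta_l)$. Apply this to $B/(1+s^2)$ and integrate over $s$, using
$$\sqrt{1+x}-1=\frac1\pi\int_0^\infty\log\Big(1+\frac x{1+s^2}\Big)ds.\qquad∎$$

For $u<1$, let $\ell(u)=\min_{x\ge0}(g(x)-ux)$. By (6), $\ell(u)=\log(1-u^2)$ for $u\ge0$, and $\ell(u)=0$ otherwise.

**Proposition 2.** *For $d\times d$ covariance matrices,*
$$\underline S(A,B)\ge\sum_{k=1}^d\underline S(A_{kk},B_{kk}).$$
*For scalars,*
$$\underline S(a,b)=\max_{z>0}\ (1-z)a+(1-z^{-1})b+\ell(1-z)+\ell(1-z^{-1}). \tag{11}$$
*Explicitly, for $a\le b$,*
$$\underline S(a,b)=ub-\frac{ua}{1-u}+\log(1-u^2),\quad\text{where }u\in[0,1)\text{ solves}\quad b=\frac a{(1-u)^2}+\frac{2u}{1-u^2}. \tag{12}$$

*Proof.* Fix a diagonal matrix $Z>0$. We claim that for all $A,B\ge0$,
$$S(A,B)\ge\operatorname{Tr}\big[(I-Z)A+(I-Z^{-1})B+\ell(I-Z)+\ell(I-Z^{-1})\big]. \tag{13}$$
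For $\theta>1$, consider
$$\Psi(A,B)=S(A,B)+\operatorname{Tr}\big[(\theta Z-I)A+(\theta Z^{-1}-I)B\big].$$
By (2) and the bounds on $g$,
$$\Psi(A,B)\ge(\theta-1)\operatorname{Tr}[ZA+Z^{-1}B]-2d-\log\det(I+A)-\log\det(I+B).$$
So $\Psi$ attains its minimum over $A,B\ge0$. We show that $AB=0$ at a minimizer.

Replace $A$ by $(I+hE)A(I+hE)^T$, with $E$ arbitrary, and differentiate at $h=0$. This gives $\theta ZA=(I+X)A$. In the same way, $\theta Z^{-1}B=(I+\tilde X)B$. Put $R=I+AV$. By (6) and (7), these two equations read
$$\theta AZ=R-N(A),\qquad\theta Z^{-1}B=R-N(B).$$
Also by (7), $R^2=I+AB$ and $\operatorname{Tr}R=\operatorname{Tr}(I+CC^T)^{1/2}$. Multiplying the two equations eliminates $Z$ and leaves
$$N(A)R+RN(B)=I+N(A)N(B)-(\theta^2-1)AB.$$
Use the notation of Lemma 3, with $p_k=N(\alpha_k)$ and $q_l=N(\beta_l)$. The last equation determines $\langle v_k,Rw_l\rangle$, and hence
$$\operatorname{Tr}R=\sum_{k,l}o_{kl}\langle v_k,Rw_l\rangle=\sum_{k,l}o_{kl}^2\,\frac{1+p_kq_l-(\theta^2-1)\alpha_k\beta_l}{p_k+q_l}.$$
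Since $1-N(x)^2=2xN(x)$,
$$(1+p_kq_l)^2-(p_k+q_l)^2=4p_kq_l\alpha_k\beta_l\le(p_k+q_l)^2\alpha_k\beta_l.$$
It follows that
$$\operatorname{Tr}R\le\sum_{k,l}o_{kl}^2\sqrt{1+\alpha_k\beta_l}-(\theta^2-1)\sum_{k,l}\frac{o_{kl}^2\alpha_k\beta_l}{p_k+q_l}.$$
Lemma 3 forces the last sum to vanish. Thus $\|C\|_{\rm HS}^2=\operatorname{Tr}[AB]=0$.

At the minimizer, therefore, $S(A,B)=\operatorname{Tr}[g(A)+g(B)]$. By Jensen's inequality this is at least $\sum_k(g(A_{kk})+g(B_{kk}))$. The definition of $\ell$ now gives
$$\min\Psi\ge\operatorname{Tr}\big[\ell(I-Z)+\ell(I-Z^{-1})\big].$$
Letting $\theta\downarrow1$ at a fixed pair $(A,B)$ proves (13).

In (10), bound the first term by (13) and the second by (1) and (2). This shows that (13) also holds with $\underline S$ on the left. Optimizing the entries of $Z$, we see that $\underline S(A,B)$ is at least the sum of the right-hand sides of (11) at the pairs $(A_{kk},B_{kk})$.

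It remains to prove the reverse inequality for scalars, where by symmetry $a\le b$. The equation for $u$ in (12) has a unique solution, since its right-hand side increases from $a$ to $\infty$. Take $A'=0$ and $B'=2u/(1-u^2)$ in (10). This gives
$$\underline S(a,b)\le g(B')+\frac{u^2a}{(1-u)^2}=ub-\frac{ua}{1-u}+\log(1-u^2),$$
which is the expression in (11) at $z=1/(1-u)$. ∎

**Upper bound.** Fuchs & Caves (1995) showed, in our notation, that $W_2^2(A,B)=\sum_kW_2^2(A_{kk},B_{kk})$ in an eigenbasis of the optimal transport map. Following them, we use an eigenbasis of the gradient $X$.

**Proposition 3.** *For any $d\times d$ covariance matrices $A,B$, there is an orthonormal basis in which*
$$S(A,B)\le\sum_{k=1}^dS(A_{kk},B_{kk}).$$

*Proof.* By continuity and compactness of the orthogonal group, assume $A,B>0$. Choose a basis in which $X=\operatorname{diag}(x_k)$, and write $a_k=A_{kk}$ and $b_k=B_{kk}$. Since $0<V\le B/2$ and $0<U(A)<I$, we have $-1<x_k<b_k/2$.

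We begin with the scalar terms. The function $X(\cdot,b_k)$ decreases from $b_k/2$ to $-1$ on $[0,\infty)$, with negative derivative. So for $t\in[0,1]$, the equation $X(\alpha_k(t),b_k)=tx_k$ defines a smooth function $\alpha_k$, with $\alpha_k(0)=b_k$. The expression
$$S(\alpha_k(t),b_k)+tx_k(\alpha_k(t)-a_k)$$
vanishes at $t=0$ and has derivative $x_k(\alpha_k(t)-a_k)$. At $t=1$ it is at most $S(a_k,b_k)$, because $S(\cdot,b_k)$ is convex. Hence
$$\int_0^1x_k(\alpha_k(t)-a_k)\,dt\le S(a_k,b_k). \tag{14}$$

We now build a matrix analogue of this path. For symmetric $Y$, put $W=Y+tX$ and
$$\mathcal L(t,Y)=\log\det(I-Y^2)-\operatorname{Tr}[BW^{-1}]-2\log\det W+c_B,$$
where $c_B=\operatorname{Tr}g(B)+2d+2\log\det(B/2)$. We set $\mathcal L=-\infty$ unless $-I<Y<I$ and $W>0$.

As $tX>-I$, this domain is nonempty for each $t\in[0,1]$. As $B>0$, the function $e^{\mathcal L}$ is continuous and vanishes on the boundary of the domain. Thus $\psi(t)=\max_Y\mathcal L(t,Y)$ is finite and continuous, and the maximum is attained at an interior point $Y_t$.

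Let $\tau_k$ be the eigenvalues of $(I+C^TC)^{1/2}$. Then
$$\operatorname{Tr}[BV^{-1}]=\sum_k(1+\tau_k),\qquad\operatorname{Tr}[AV]=\sum_k(\tau_k-1),\qquad\det V=\frac{\det B}{\prod_k(1+\tau_k)}.$$
Substituting these, and using (4) and the last identity in (6), gives
$$S(A,B)+\operatorname{Tr}[XA]=\mathcal L(1,U(A))\le\psi(1). \tag{15}$$

Write $Y_t=U(H_t)$, where $H_t$ is symmetric but need not be positive. Stationarity in $Y$ means that
$$H_t=W^{-1}BW^{-1}-2W^{-1}.$$
Therefore $\partial_t\mathcal L(t,Y_t)=\operatorname{Tr}[XH_t]$, and by (8),
$$B=H_t+t^2XH_tX+t\big(XM(H_t)+M(H_t)X\big). \tag{16}$$
In particular $H_0=B$. The identity in (15), applied to the pair $(B,B)$, then gives $\psi(0)=0$.

Fix $t>0$ and $k$, and put $y=tx_k$. The function $f(\alpha)=(1+y^2)\alpha+2yM(\alpha)$ is strictly increasing on $\mathbb R$. By (7) and (8) in dimension one, $f(\alpha_k(t))=b_k$. Jensen's inequality gives $M(H_t)_{kk}\ge M((H_t)_{kk})$, so the $k$-th diagonal entry of (16) yields
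$$yf\big((H_t)_{kk}\big)\le yb_k=yf(\alpha_k(t)).$$
Whatever the sign of $x_k$, it follows that $x_k(H_t)_{kk}\le x_k\alpha_k(t)$. Consequently, as $h\downarrow0$,
$$\psi(t)-\psi(t-h)\le\mathcal L(t,Y_t)-\mathcal L(t-h,Y_t)\le h\sum_kx_k\alpha_k(t)+o(h).$$
Since $\psi$ and the $\alpha_k$ are continuous, this bound on the left Dini derivative integrates to
$$\psi(1)\le\int_0^1\sum_kx_k\alpha_k(t)\,dt.$$
Combining this with (14) and (15) proves the claim. ∎

**The scalar constant.** The two bounds differ only in their scalar terms, which we now compare. We allow two regularizations $\epsilon,\delta>0$.

**Lemma 4.** *For scalars $a,b\ge0$,*
$$S_\delta(a,b)\le\sqrt{1+\epsilon^2/\delta^2}\;\underline S_\epsilon(a,b),$$
*and the constant is optimal.*

*Proof.* Take $\epsilon=4$, $\delta=4c$, $\lambda=\sqrt{1+c^{-2}}$ and $a\le b$. Put $y=-\partial_a\underline S(a,b)$ and $x=-\partial_aS_\delta(a,b)$.

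The first expression in (12) is stationary in $u$, so $y=u/(1-u)$. The equation for $u$ becomes
$$b-a=ay^2+2\Big(a+\frac1{1+u}\Big)y.$$
By (3) and (7)–(9), $x$ is nonnegative and
$$b-a=ax^2+2\sqrt{c^2+a^2}\,x.$$
Cauchy–Schwarz gives $1+a\le\lambda\sqrt{c^2+a^2}$. The first equation therefore implies $b-a\le a(\lambda y)^2+2\sqrt{c^2+a^2}\,\lambda y$, and so $x\le\lambda y$. Both divergences vanish at $a=b$, so integrating in $a$ proves the inequality.

The same two equations show that, as $h\downarrow0$,
$$\underline S(a,a+h)\sim\frac{h^2}{4(1+a)},\qquad S_\delta(a,a+h)\sim\frac{h^2}{4\sqrt{c^2+a^2}}. \tag{17}$$
At $a=c^2$, the ratio of the second to the first is $\lambda$. ∎

For covariance operators, define
$$D_\epsilon(K_0,K_1)=\sup\sum_kS_\epsilon\big(\langle e_k,K_0e_k\rangle,\langle e_k,K_1e_k\rangle\big),$$
where the supremum is over finite orthonormal systems.

**Theorem 3 (Recovery from One-Dimensional Marginals).** *For all covariance operators,*
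$$S_\epsilon(K_0,K_1)\le D_\epsilon(K_0,K_1)\le\sqrt2\,S_\epsilon(K_0,K_1).$$
*More generally, $D_\delta\le\sqrt{1+\epsilon^2/\delta^2}\,S_\epsilon$. All these constants are optimal.*

*Proof.* The first inequality follows from Proposition 3 and (5). It is an equality in dimension one.

For the upper bounds, complete a finite orthonormal system to a basis. Apply Lemma 4, Proposition 2 and $\underline S_\epsilon\le S_\epsilon$ to the marginals $K_i^{(d)}$, and then use (5). Optimality follows from Lemma 4 and Theorem 1 with $n=1$. ∎

### 3.4. Data-Processing Inequalities

We can now treat any linear observation $Lf+\xi$ of a GP $f$, where $\xi$ is independent Gaussian noise.

**Theorem 4 (Sharp Data Processing).** *Let $L:\mathcal H\to\mathcal H'$ be linear with $\|L\|_{\rm Op}^2\le r$, where $r>0$, and let $\Xi$ be a covariance operator on $\mathcal H'$. Then*
$$S_\delta(LK_0L^*+\Xi,\ LK_1L^*+\Xi)\le r\sqrt{1+\frac{r^2\epsilon^2}{\delta^2}}\;S_\epsilon(K_0,K_1).$$
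*For all $r,\epsilon,\delta>0$ the constant is optimal, already for $\mathcal H=\mathbb R^2$, $\mathcal H'=\mathbb R$ and $\Xi=0$. In particular, marginalization increases $S_\epsilon$ by a factor of at most $\sqrt2$, and*
$$\tfrac1{\sqrt2}\,S_\epsilon(A,B)\le\underline S_\epsilon(A,B)\le S_\epsilon(A,B).$$

*Proof.* By (3), assume $r=1$. Let $(e_k)$ be a finite orthonormal system in $\mathcal H'$. The vectors
$$\tilde e_k=\big(L^*e_k,\ (I-LL^*)^{1/2}e_k\big)$$
are orthonormal in $\mathcal H\oplus\mathcal H'$, and
$$\langle\tilde e_k,(K_i\oplus0)\tilde e_k\rangle=\langle e_k,LK_iL^*e_k\rangle.$$
By (9), adding the same nonnegative number to two variances does not increase their divergence. Hence
$$D_\delta(LK_0L^*+\Xi,\ LK_1L^*+\Xi)\le D_\delta(K_0\oplus0,\ K_1\oplus0).$$
Apply Theorem 3 to both sides, noting that $S_\epsilon(K_0\oplus0,K_1\oplus0)=S_\epsilon(K_0,K_1)$.

For optimality, let $L$ be $\sqrt r$ times the first coordinate of $\mathbb R^2$, and use Lemma 4 and Theorem 1. The last assertion follows from Theorem 1 and the case $r=1$, $\delta=\epsilon$. ∎

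**Estimates from finitely many points.** The estimator of Mallasto (2021) is
$$S_\epsilon(K_0,K_1,n)=S_\epsilon\big(\Sigma_{K_0}^{(n)},\Sigma_{K_1}^{(n)}\big).$$
The next result says how far it can drop when points are added.

**Corollary 1.** *Let $x_1,\dots,x_n$ be distinct, let $1\le m<n$, and put $r=n/m$. Then*
$$S_\epsilon(K_0,K_1,n)\ \ge\ \frac1r\,\underline S_{r\epsilon}\big(\Sigma_{K_0}^{(m)},\Sigma_{K_1}^{(m)}\big)\ \ge\ \frac{S_\epsilon(K_0,K_1,m)}{r\sqrt{1+r^2}}.$$
*The constant between the outer terms is optimal for all $m,n,\epsilon$. If $n\ge2m$, the middle term is the infimum of the left-hand side over continuous kernels with the given values on $x_1,\dots,x_m$.*

*Proof.* The upper left $m\times m$ block of $\Sigma_K^{(n)}$ is $\Sigma_K^{(m)}/r$. Theorem 1 and (3) give the first inequality. For the second, apply Theorem 4 to each extension of these blocks and take the infimum.

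Every positive semidefinite matrix $\Sigma$ is the Gram matrix of a continuous kernel at the given points. Indeed, take $K(x,y)=\sum_{k,l}\Sigma_{kl}\chi_k(x)\chi_l(y)$, with continuous $\chi_k$ such that $\chi_k(x_l)=\mathbf 1\{k=l\}$. The extremal matrices of Theorems 1 and 4, padded with zeros, therefore prove both optimality claims. ∎

**Averages of kernels.** The divergence is also jointly convex in the kernels, up to the same factor.

**Corollary 2.** *For finitely many pairs of covariance operators $(K_0^j,K_1^j)$ and probability weights $p_j$,*
$$S_\epsilon\Big(\sum_jp_jK_0^j,\ \sum_jp_jK_1^j\Big)\le\sqrt2\sum_jp_jS_\epsilon(K_0^j,K_1^j).$$
*The constant is optimal, already for scalars.*

*Proof.* Define $\underline D$ like $D_4$, with $\underline S$ in place of $S$. By (11), $\underline D$ is a supremum of affine functions, and so it is jointly convex. Propositions 2 and 3, Lemma 4 and (5) give $\underline D\le S\le\sqrt2\,\underline D$. The inequality follows.

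For optimality, let $(a',b')$ attain $\underline S(a,b)$. The pair $(a,b)$ is the average of $(a',b')/(1-p)$ and $(a-a',b-b')/p$, with weights $1-p$ and $p$. As $p\downarrow0$, the corresponding average of divergences tends to
$$S(a',b')+W_2^2(a-a',b-b')=\underline S(a,b).$$
Now use the optimality in Lemma 4. ∎

## 4. Examples

The following examples are direct evaluations of the formulas above.

**Discarding a coordinate.** Let $\epsilon=4$, let $\xi,\xi'$ be independent standard normal variables, and consider
$$f_0=(\xi,\ T\xi),\qquad f_1=(1.1\,\xi+\sqrt{0.19}\,\xi',\ T\xi).$$
The first coordinates have variances $1$ and $1.4$, and their divergence is $S(1,1.4)\approx0.0257$. As $T\to\infty$, the divergence between the full vectors tends to $g(0.19)+0.1^2\approx0.0190$. Discarding the second coordinate raises the divergence by about 35%.

The large second coordinate forces $\xi$ to be coupled almost perfectly in all three transport problems, and the entropy spent on this cancels in the debiasing. The gap in variance is then shared between a regularized and an unregularized part. Each part costs roughly the square of its share, so sharing is cheaper.

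**Varying the regularization.** By (3) and (17),
$$\lim_{b\to a}\frac{S_\epsilon(a,b)}{\underline S_\epsilon(a,b)}=\frac{\epsilon+4a}{\sqrt{\epsilon^2+16a^2}}.$$
The expansion of $S_\epsilon$ used here is the one-dimensional metric tensor of Lavenant et al. (2024). The ratio tends to $1$ as $\epsilon\to0$ and as $\epsilon\to\infty$, and it equals $\sqrt2$ at $\epsilon=4a$. The effect is thus largest when the regularization is comparable to the observed variance.

**Changing the base measure.** If $\rho'\le r\rho$, the identity map from $L^2(\rho)$ to $L^2(\rho')$ has squared norm at most $r$. By Theorem 4, replacing $\rho$ with $\rho'$ multiplies the divergence by at most $\sqrt{r^2+r^4}$. The corresponding factors are $r$ for $W_2^2$ and $r^2$ for the squared Hilbert–Schmidt distance.

## 5. Conclusion

Two marginals certify a Sinkhorn divergence of exactly $\underline S_\epsilon$ between the underlying GPs. For distinct nondegenerate marginals this is less than the divergence computed from them, but never less than $1/\sqrt2$ times it. The guarantee is multiplicative and does not depend on the dimension, the kernels or the regularization.

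The results have two limits. First, the extensions that approach the bound have coordinates of large variance, and we have not determined the optimal constant under a prescribed bound on the kernels. Second, point evaluation is unbounded on $L^2(\rho)$ when $\rho$ has no atoms. Our inequalities therefore compare point estimates with each other, and bounded observations with the full processes, but they do not replace the sampling bounds of Mallasto (2021) and Minh (2021).
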